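# Short proofs for two cautious combination rules of belief functions and their Fréchet bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cattaneo proposed two rules for combining belief functions on a finite frame when the dependence between the sources is unknown. This paper gives a single short proof of the properties of both rules, under his three conditions on the approximation step. It also proves from first principles the Fréchet bounds on which the rules are based. In particular, the exact bound for the plausibility of the combination of two belief functions is obtained from one exchange of mass in an optimal joint assignment of largest support. No duality, flow, or matching theorem is used.

*Key words:* Dempster-Shafer theory, cautious combination, random sets, Fréchet bounds, coupling, exchange argument

## 1. Introduction

In Dempster-Shafer theory [3, 11], each source of information can be represented by a random set, and combining sources amounts to intersecting these sets. When their dependence is unknown, a cautious approach is to ask how large the plausibility or the commonality of the intersection can be. Cattaneo [2] bounded these two quantities by means of two binary operators, $\curlywedge$ and $\wedge$, and derived a combination rule from each. The main results of [2] are Theorems 7 and 8, which list the properties of the rules. Their mathematical core is Theorem 4 of [2], which states in particular that the bound given by $\curlywedge$ is exact for two sources. The present paper proves these three theorems in their full generality, together with the bound for commonalities [2, Theorem 5].

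The known routes to the exactness of $\curlywedge$ include the following. The proof in [2] cites a duality theorem of Rüschendorf [10] and then simplifies the dual problem; as remarked there, a theorem of Strassen [12] could be used instead. The finite case of Strassen's theorem follows from the max-flow min-cut theorem [4]. Koperberg [6] proves it by an inductive lemma on subforests, and obtains the version with deficiency, which is the one relevant here, from Hall's theorem by rational approximation and a passage to the limit. Finally, according to [2, Subsection 2.4], the earlier paper [1] proves directly a special case (normal assignments, a frame whose size is a power of 2, and the plausibility of the whole frame), from which the general case can be deduced. The proof in [1] has not been compared with ours.

The proof given here needs no auxiliary network, alternating paths, induction, or approximation. Among the optimal joint assignments we take one of largest support. The optimal partition can be read off from this support, and a single exchange of mass between two pairs of sets verifies it. The ingredients are classical. The exchange is the two-point case of cyclical monotonicity in optimal transport [13]. Considering all optimal solutions at once, as a solution of largest support implicitly does, goes back to the averaging of maximal flows by Ford and Fulkerson [4], and is related to strict complementarity [5]. The resulting partition is analogous to the one defined by the vertices that some maximum matching leaves uncovered [7]. Our contribution is the short argument that results from putting these ideas together.

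The properties of the rules turn out not to need the Fréchet bounds at all. In [2] they are proved separately for the two rules, from Theorems 2 to 5 of that paper, which in turn rely on its Theorem 1 and on results from [9, 10]. Here it suffices to observe that each operator is a greatest lower bound, and one argument then covers both rules. Section 2 contains this observation and the Fréchet bounds, Section 3 recalls the properties in question, and Section 4 states the result on the rules. All proofs are in Appendix A, and none of them uses a result from the papers cited.

## 2. Definitions and preliminary results

A *frame* is a finite, nonempty set $S$. A *basic belief assignment (bba)* on $2^S$ is the distribution $m$ of a random subset $X$ of $S$; we write $X\sim m$. Its *plausibility* and *commonality* functions are
$$Pl(A)=P\{X\cap A\neq\varnothing\}\quad\text{and}\quad Q(A)=P\{A\subseteq X\}.$$
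Subscripts are inherited, so that $Pl_i$ and $Q_i$ belong to $m_i$. Inequalities and maxima of functions are understood pointwise; in particular, a maximizer may depend on the argument.

The bba $m$ is *normal* if $m(\varnothing)=0$, and *vacuous* if $m(S)=1$. Its *normalized version* is the distribution of $X$ given $X\ne\varnothing$. When $m(\varnothing)=1$, we take the normalized version to be the vacuous bba, in agreement with the convention of [2, Subsection 4.1].

The *contour function* of $m$ is $\pi(x)=P\{x\in X\}=Pl(\{x\})=Q(\{x\})$, and its *core* is $C(m)=\{x:\pi(x)>0\}$. The bba $m$ is *consonant* if the sets of positive mass form a chain. In this case the events $\{x\in X\}$ are nested up to null sets, so that
$$Q(A)=\min_{x\in A}\pi(x)\quad\text{for all nonempty }A\subseteq S.\tag{1}$$
Every $\pi:S\to[0,1]$ is the contour function of a consonant bba, namely the distribution of $\{x:\pi(x)\ge V\}$ with $V$ uniform on $(0,1]$.

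A *refinement* $(R,r)$ of $S$ is a partition of a frame $R$ into nonempty blocks $r(x)$, indexed by $x\in S$. For $B\subseteq S$ and $A\subseteq R$, put
$$\hat r(B)=\bigcup_{x\in B}r(x)\quad\text{and}\quad \tilde r(A)=\{x\in S:r(x)\cap A\ne\varnothing\}.$$
Both maps preserve unions and the empty set, and we have $\tilde r(\hat r(B))=B$ and $A\subseteq\hat r(\tilde r(A))$. The *vacuous extension* $m^{\uparrow(R,r)}$ is the distribution of $\hat r(X)$. Since $\hat r(X)$ meets or contains $A$ exactly when $X$ meets or contains $\tilde r(A)$, respectively, its plausibility and commonality functions are $Pl\circ\tilde r$ and $Q\circ\tilde r$.

### 2.1. Joint assignments and specializations

A *joint belief assignment (jba)* for $m_1,\dots,m_n$ is a joint distribution $J$ of random sets $X_1\sim m_1,\dots,X_n\sim m_n$. The jba's form a nonempty compact set $\mathcal J(m_1,\dots,m_n)$. The distribution of $X_1\cap\dots\cap X_n$ under $J$ is denoted by $m_J$.

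A bba $m_s$ is a *specialization* of $m$ if some jointly distributed $Y\sim m_s$ and $X\sim m$ satisfy $Y\subseteq X$ almost surely. This implies $Pl_s\le Pl$ and $Q_s\le Q$. The set of specializations of $m$ is denoted by $\mathcal S(m)$.

### 2.2. The two operators as greatest lower bounds

Let $\mathcal{MS}_0(S)$ be the set of monotonic functions $\mu:2^S\to[0,1]$ with $\mu(\varnothing)=0$ and $\mu(A\cup B)\le\mu(A)+\mu(B)$ for all disjoint $A,B$. By monotonicity, the last inequality then holds for all $A,B$. Let $\mathcal{AQ}_1(S)=\{1-\mu:\mu\in\mathcal{MS}_0(S)\}$; this is the class of anti-monotonic, quasi-superadditive functions with value 1 at $\varnothing$ considered in [2].

Plausibility functions belong to $\mathcal{MS}_0(S)$. Commonality functions belong to $\mathcal{AQ}_1(S)$, because $1-Q$ is the plausibility function of $S\setminus X$. Composition with $\tilde r$ maps each of the two classes on $S$ into the corresponding class on $R$. The two operators are
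$$(\mu\curlywedge\nu)(A)=\min_{B\subseteq A}\bigl(\mu(B)+\nu(A\setminus B)\bigr)\quad\text{and}\quad(\mu\wedge\nu)(A)=\min\{\mu(A),\nu(A)\}.$$
The first is the usual convolution of set functions (see for example [8]), and its treatment in Appendix A follows the standard construction of outer measures by covers.

**Theorem 1.** *Let $(\mathcal F,\sqcap)$ be either $(\mathcal{MS}_0,\curlywedge)$ or $(\mathcal{AQ}_1,\wedge)$, and let $\mu,\nu\in\mathcal F(S)$. Then $\mu\sqcap\nu$ is the greatest element of $\mathcal F(S)$ lying below both $\mu$ and $\nu$. Moreover,*
$$(\mu\sqcap\nu)(\{x\})=\min\{\mu(\{x\}),\nu(\{x\})\}\quad\text{and}\quad(\mu\circ\tilde r)\sqcap(\nu\circ\tilde r)=(\mu\sqcap\nu)\circ\tilde r\tag{2}$$
*for every $x\in S$ and every refinement $(R,r)$ of $S$.*

Like every greatest lower bound, $\sqcap$ is therefore commutative and associative on $\mathcal F(S)$, and $\mu_1\sqcap\dots\sqcap\mu_n$ is the greatest lower bound of $\mu_1,\dots,\mu_n$ in $\mathcal F(S)$.

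### 2.3. The Fréchet bounds

The next two results are Theorems 4 and 5 of [2]. The bba's need not be normal.

**Theorem 2.** *For all $n\ge1$ and all bba's $m_1,\dots,m_n$ on $2^S$,*
$$\max_{J\in\mathcal J(m_1,\dots,m_n)}Pl_J=\max_{m_s\in\mathcal S(m_1)\cap\dots\cap\mathcal S(m_n)}Pl_s\le Pl_1\curlywedge\dots\curlywedge Pl_n,$$
*with equality when $n\le2$.*

For $n\ge3$ the inequality can be strict [2, Example 1]. For $n=2$, the proof exhibits the optimal partition of a given set $A$. Take a jba $J$ maximizing $Pl_J(A)$ and, subject to this, having as many pairs of positive mass as possible. Let
$$U=\bigcup\bigl\{A\cap D_1:\ J(D_1,D_2)>0\text{ and }A\cap D_1\cap D_2=\varnothing\bigr\}.\tag{3}$$
Then $Pl_J(A)=Pl_1(A\setminus U)+Pl_2(U)$. The following example shows that the condition on the support cannot be dropped.

**Example 1.** *Let $A=S=\{1,2,3\}$, with $m_1(\{1\})=m_1(\{2\})=\frac12$ and $m_2(\{1,2\})=m_2(\{3\})=\frac12$. Every jba has $Pl_J(A)=\frac12$, and is thus a maximizer. For the jba supported on $(\{1\},\{1,2\})$ and $(\{2\},\{3\})$, formula (3) gives $U=\{2\}$, and $Pl_1(A\setminus U)+Pl_2(U)=1$. The product jba has largest support and gives $U=\{1,2\}$, for which the sum is $\frac12$.*

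**Theorem 3.** *For all $n\ge1$ and all bba's $m_1,\dots,m_n$ on $2^S$,*
$$\max_{J\in\mathcal J(m_1,\dots,m_n)}Q_J=\max_{m_s\in\mathcal S(m_1)\cap\dots\cap\mathcal S(m_n)}Q_s=Q_1\wedge\dots\wedge Q_n.$$

## 3. On the properties of combination rules

A *combination rule* assigns to any $n\ge1$ normal bba's $m_1,\dots,m_n$ on a common frame a normal bba $\langle m_1,\dots,m_n\rangle$ on that frame, in such a way that $\langle m_1\rangle=m_1$. The following properties are motivated in [2, Section 4].

- *Commutativity:* the result does not depend on the order of the arguments.
- *Quasi-associativity:* $\langle m_1,\dots,m_n\rangle=g(f(m_1)\star\dots\star f(m_n))$ for some maps $f,g$ and some associative operator $\star$.
- *Idempotency:* $\langle m,\dots,m\rangle=m$.
- *Absorption:* $\langle m_1,\dots,m_n\rangle=\langle m_1,\dots,m_{n-1}\rangle$ whenever $n\ge2$ and $m_1\in\mathcal S(m_n)$.
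- *Equivariance with respect to vacuous extensions:* $\langle m_1^{\uparrow(R,r)},\dots,m_n^{\uparrow(R,r)}\rangle=\langle m_1,\dots,m_n\rangle^{\uparrow(R,r)}$ for every refinement $(R,r)$.
- *Certainty preservation:* $C(\langle m_1,\dots,m_n\rangle)\subseteq C(m_1)\cap\dots\cap C(m_n)$ whenever this intersection is nonempty.

Two further properties concern agreement with classical rules. A rule *generalizes Dempster's rule of conditioning* if, whenever $m_2(E)=1$ for a nonempty $E\subseteq S$, the bba $\langle m_1,m_2\rangle$ is the normalized version of the distribution of $X_1\cap E$, where $X_1\sim m_1$. It *generalizes the minimum rule of possibility theory* if, whenever $m_1,\dots,m_n$ are consonant, $\langle m_1,\dots,m_n\rangle$ is the normalized version of the consonant bba with contour function $\min_i\pi_i$.

## 4. The two cautious combination rules

The functions $Pl_1\curlywedge\dots\curlywedge Pl_n$ and $Q_1\wedge\dots\wedge Q_n$ need not come from a bba. For this reason the rules of [2] end with an approximation step, which is subject only to three conditions. The two cases of the next theorem are Theorem 7 of [2] (the $\curlywedge Pl$-rule) and Theorem 8 of [2] (the $\wedge Q$-rule).

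**Theorem 4.** *Let $(\mathcal F,\sqcap,\varphi)$ be either $(\mathcal{MS}_0,\curlywedge,Pl)$ or $(\mathcal{AQ}_1,\wedge,Q)$, where $\varphi(m)$ denotes the plausibility or the commonality function of $m$, respectively. Suppose that, for every frame $S$, the map $\xi$ sends each $\mu\in\mathcal F(S)$ to a normal bba on $2^S$, and that:*

*(i) $\xi(\varphi(m))$ is the normalized version of $m$, for every bba $m$ with $m(\varnothing)<1$;*

*(ii) $\xi(\mu\circ\tilde r)=\xi(\mu)^{\uparrow(R,r)}$, for every $\mu\in\mathcal F(S)$ and every refinement $(R,r)$ of $S$;*

*(iii) $C(\xi(\mu))\subseteq\{x:\mu(\{x\})>0\}$, for every $\mu\in\mathcal F(S)$ for which the latter set is nonempty.*

*Then*
$$\langle m_1,\dots,m_n\rangle=\xi\bigl(\varphi(m_1)\sqcap\dots\sqcap\varphi(m_n)\bigr)$$
*defines a combination rule that has the six properties listed in Section 3 and generalizes Dempster's rule of conditioning. In the case $(\mathcal{AQ}_1,\wedge,Q)$, it also generalizes the minimum rule of possibility theory.*

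The proof uses Theorem 1, but neither Theorem 2 nor Theorem 3. It includes the case of total conflict in conditioning and in the minimum rule.

## 5. Conclusion

The results of [2] on the two cautious rules separate into two elementary parts. The formal properties of the rules follow from the fact that $\curlywedge$ and $\wedge$ are greatest lower bounds, together with direct evaluations for conditioning and for consonant bba's. The interpretation of the rules rests on the Fréchet bounds, whose only delicate point is the exactness of $\curlywedge$ for two sources. That point is settled by one exchange of mass, once the optimal joint assignment is chosen with largest support.

## A. Proofs

**Proof of Theorem 1.** Consider $\curlywedge$ first. Call $(B,B')$ a *cover* of $A$ if $A\subseteq B\cup B'$, and call $\mu(B)+\nu(B')$ its *cost*. Shrinking a cover to $(A\cap B,A\setminus B)$ does not increase its cost, so $(\mu\curlywedge\nu)(A)$ is the least cost of a cover of $A$.

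The covers $(A,\varnothing)$ and $(\varnothing,A)$ show that $\mu\curlywedge\nu$ lies below $\mu$ and $\nu$. A cover of a set also covers its subsets. The componentwise union of covers of two sets covers their union, at no more than the sum of the costs. Hence $\mu\curlywedge\nu\in\mathcal{MS}_0(S)$. If $\lambda\in\mathcal{MS}_0(S)$ lies below $\mu$ and $\nu$, then $\lambda(A)\le\lambda(B)+\lambda(B')\le\mu(B)+\nu(B')$ for every cover of $A$, and so $\lambda\le\mu\curlywedge\nu$.

The first identity in (2) is the definition of $\curlywedge$ at a singleton. For the second, let $A\subseteq R$, and measure costs in $R$ by $\mu\circ\tilde r$ and $\nu\circ\tilde r$. Then $\tilde r$ turns covers of $A$ into covers of $\tilde r(A)$, while $\hat r$ turns covers of $\tilde r(A)$ into covers of $A$, and both preserve the cost.

For $\wedge$, the only point to check is that $\mu\wedge\nu\in\mathcal{AQ}_1(S)$. This holds because a pointwise maximum of two monotonic, subadditive functions is monotonic and subadditive. □

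**Proof of Theorem 2.** Every $m_J$ is a common specialization of $m_1,\dots,m_n$, since $X_1\cap\dots\cap X_n\subseteq X_i$. Conversely, let $m_s$ be a common specialization. Draw $Y\sim m_s$, and then draw the $X_i$ independently given $Y$, each from the conditional distribution provided by $m_s\in\mathcal S(m_i)$. (This is the standard gluing construction, also used in [2].) Then $X_i\sim m_i$ and $Y\subseteq X_1\cap\dots\cap X_n$ almost surely, so that
$$m_s\in\mathcal S(m_J)\quad\text{for some jba }J.\tag{4}$$
The maximum of $Pl_J(A)$ exists by compactness, and by (4) it is also the maximum of $Pl_s(A)$. The inequality follows from Theorem 1, because $Pl_s\in\mathcal{MS}_0(S)$ lies below every $Pl_i$. The case $n=1$ is trivial.

Now let $n=2$ and fix $A\subseteq S$. Write $[\,\cdot\,]$ for the indicator of a statement, and put $h(B_1,B_2)=[A\cap B_1\cap B_2\ne\varnothing]$, so that $Pl_J(A)$ is the expectation of $h$ under $J$. Among the jba's maximizing $Pl_J(A)$, choose $J$ with support $T$ of largest cardinality, and define $U\subseteq A$ by (3). It suffices to show that
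$$[B_1\cap(A\setminus U)\neq\varnothing]+[B_2\cap U\ne\varnothing]\le h(B_1,B_2)\quad\text{for all }(B_1,B_2)\in T,\tag{5}$$
because taking expectations then gives $(Pl_1\curlywedge Pl_2)(A)\le Pl_1(A\setminus U)+Pl_2(U)\le Pl_J(A)$.

If $B_2\cap U=\varnothing$, then (5) holds because $h(B_1,B_2)=0$ implies $A\cap B_1\subseteq U$, by (3).

If $B_2\cap U\ne\varnothing$, then by (3) there is $(D_1,D_2)\in T$ with $h(D_1,D_2)=0$ and $h(D_1,B_2)=1$. Subtract a small $\varepsilon>0$ from $J$ at $(B_1,B_2)$ and at $(D_1,D_2)$, and add $\varepsilon$ at $(B_1,D_2)$ and at $(D_1,B_2)$. The marginals are unchanged, so for small enough $\varepsilon$ we obtain a jba $J'$ whose support contains both $T$ and $(B_1,D_2)$. Moreover,
$$Pl_{J'}(A)-Pl_J(A)=\varepsilon\bigl(1-h(B_1,B_2)+h(B_1,D_2)\bigr)\ge0.$$
Since $J$ is a maximizer, we must have $h(B_1,B_2)=1$ and $h(B_1,D_2)=0$, and $J'$ is a maximizer too. Its support cannot be larger than $T$, so $(B_1,D_2)\in T$. Hence $A\cap B_1\subseteq U$ by (3), and (5) reads $0+1\le1$. □

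**Proof of Theorem 3.** Fix $A$ and let $q=\min_iQ_i(A)$. Every common specialization, and in particular every $m_J$, has commonality at most $q$ at $A$. Conversely, using an auxiliary coin, choose within $\{A\subseteq X_i\}$ an event of probability exactly $q$. Let $Y=A$ on this event and $Y=\varnothing$ elsewhere. Then $Y\subseteq X_i$, and the distribution $m_s$ of $Y$ does not depend on $i$. Thus $m_s$ is a common specialization with $Q_s(A)\ge q$, and (4) yields a jba with $Q_J(A)\ge q$. □

**Proof of Theorem 4.** Condition (i) extends to the bba with $m(\varnothing)=1$. Indeed, this bba is the vacuous extension of its counterpart on a one-point frame, where the only normal bba is the vacuous one; so $\xi(\varphi(m))$ is vacuous by (ii).

Put $\mu=\varphi(m_1)\sqcap\dots\sqcap\varphi(m_n)$. By Theorem 1, this is the greatest lower bound of the $\varphi(m_i)$ in $\mathcal F(S)$. It is unaffected by their order, by repetitions, and by the removal of $\varphi(m_n)$ when $n\ge2$ and $\varphi(m_1)\le\varphi(m_n)$. Since (i) gives $\langle m_1\rangle=m_1$, we have a combination rule that is commutative, idempotent, and absorbing. It is quasi-associative with $(f,\star,g)=(\varphi,\sqcap,\xi)$.

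By the first identity in (2), $\mu(\{x\})=\min_i\pi_i(x)$, which is positive exactly on $C(m_1)\cap\dots\cap C(m_n)$. So (iii) gives certainty preservation. By the second identity in (2), extending all the $m_i$ vacuously replaces $\mu$ by $\mu\circ\tilde r$. So (ii) gives equivariance.

For the two remaining properties, it is enough by (i) to show that $\mu=\varphi(m)$, where $m$ is the unnormalized result of the classical rule.

For conditioning, let $n=2$ and $m_2(E)=1$. Then $Q_2(A)$ is $1$ if $A\subseteq E$ and $0$ otherwise, so
$$(Q_1\wedge Q_2)(A)=P\{A\subseteq X_1\cap E\}.$$
For $B\subseteq A$, the sum $Pl_1(B)+Pl_2(A\setminus B)$ equals $Pl_1(B)$ if $A\cap E\subseteq B$, and is at least $1$ otherwise. It is therefore least at $B=A\cap E$, and
$$(Pl_1\curlywedge Pl_2)(A)=Pl_1(A\cap E)=P\{(X_1\cap E)\cap A\ne\varnothing\}.$$

Finally, if the $m_i$ are consonant, then (1) gives $(Q_1\wedge\dots\wedge Q_n)(A)=\min_{x\in A}\min_i\pi_i(x)$ for all nonempty $A$, while the value at $\varnothing$ is $1$. By (1) again, this is the commonality function of the consonant bba with contour function $\min_i\pi_i$. □
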